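# Lifetime Exponential Parisian Ruin under a Bid–Ask Spread

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual who trades without cost in a Black–Scholes market can make her probability of lifetime exponential Parisian ruin arbitrarily small. For this reason, the problem has been studied with an artificial cutoff $-L$ on wealth. We ask whether a proportional bid–ask spread $\varepsilon$ makes the cutoff unnecessary, and we show that it does. Without a cutoff, a debtor's minimum ruin probability is positive, explicit, and independent of the size of her debt. For every wealth below the safe level, the minimum is of order $\varepsilon^2$, and we find the constant. We then show that the cutoff is a poor approximation: its error is asymptotic to an explicit multiple of $1/\ln L$. Finally, for large debts, we determine the transition between the frictionless solution and ours. It occurs when $L$ is of order $\varepsilon^{-2}$ times the debt, and it is described by one explicit function that contains no model parameters.

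**Keywords:** Exponential Parisian ruin · Transaction costs · Singular control · Drawup

**Mathematics Subject Classification:** 93E20 · 91G10 · 60J65

## 1 Introduction

Milevsky and Robinson [1] introduced the probability of lifetime ruin, and Young [2] minimized it over investment strategies in a Black–Scholes market. Bayraktar and Zhang [3] added proportional transaction costs. As is usual in models with such costs (Davis and Norman [4], Weerasinghe [5]), their problem ends when the liquidation value of the portfolio first reaches the ruin level.

An insolvent household, however, may keep trading for some time before it is called to account. Bayraktar and Young [6] therefore minimized the expected time that wealth spends below zero. Liang and Young [7] minimized the probability of *lifetime exponential Parisian ruin*, in which ruin arrives at a constant rate $\rho$ while wealth is negative.

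Both problems are degenerate as first posed. A doubling strategy, in the sense of Harrison and Kreps [8], clears any debt in an arbitrarily short time, so both infima equal zero [6, Proposition 3.7], [7, Proposition 3.4]. A higher borrowing rate does not change this [6, Remark 3.1]. Both papers instead end the game at a remote wealth level $-L$, and the optimal position of a debtor then grows in proportion to $L$.

Exponential Parisian ruin has also been controlled through reinsurance [9]. Parisian ruin has been combined with transaction costs in dividend problems, in which the cost is a fee on each payment [10, 11]. We know of no work in which an insolvent investor pays a spread on the trades by which she tries to recover.

In this paper, we ask how quickly one can gamble out of debt when each trade pays a proportional spread $\varepsilon$. Write $\psi_{\varepsilon,L}(w)$ for the minimum ruin probability from initial wealth $w$. We obtain three results.

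1. With no cutoff, $\psi_{\varepsilon,\infty}$ is an explicit positive constant for $w\le0$. As $\varepsilon\to0$, it is asymptotic, at every wealth below the safe level, to $\rho\varepsilon^2/\sigma^2$ times Young's minimum probability of lifetime ruin. Here $\sigma$ is the volatility (Theorem 2.2).
2. For fixed $\varepsilon>0$ and $w<0$, the error caused by the cutoff is asymptotic to an explicit multiple of $1/\ln L$. Without a spread, it is of order $1/L$ (Theorem 3.1).
3. For a small spread and a debt that is large but much smaller than $L$, we have $\psi_{\varepsilon,L}\sim\psi_{\varepsilon,\infty}\,\Gamma(\psi_{0,L}/\psi_{\varepsilon,\infty})$ for an explicit function $\Gamma$ (Theorem 4.1 and Corollary 4.1). The two frictions are far from additive. If each alone gives the same ruin probability, then together they give about $19.5$ times that probability.

Some of our tools are classical. The Laplace transforms in Section 2.2 are of the kind found by Taylor [12] and Lehoczky [13], and we derive them with martingales of Azéma–Yor type [14]. The observation that profit requires a price move larger than the spread underlies work of Guasoni [15] and Łochowski [16]. In Section 4, we use a scaling limit of the frictionless solution in [7].

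Section 2 presents the model and a verification theorem and solves the problem without a cutoff. Section 3 finds the error of the cutoff. Section 4 treats the joint limit and gives a numerical illustration, and Section 5 concludes.

## 2 Minimizing the Probability of Parisian Ruin under a Bid–Ask Spread

Section 2.1 sets up the problem and gives a tool for proving lower bounds. Section 2.2 constructs the strategies behind our upper bounds and solves the case $L=\infty$.

### 2.1 Financial Model and Verification Theorem

The individual consumes at a constant net rate $c>0$, and she borrows and lends at the rate $r>0$. The ask price of the risky asset follows
$$dS_t=\mu S_t\,dt+\sigma S_t\,dB_t,\qquad S_0=1,$$
in which $\mu>r$, $\sigma>0$, and $B$ is a standard Brownian motion. The bid price is $(1-\varepsilon)S_t$, with $0<\varepsilon<1$. Her time of death $\tau_d$ is exponential with rate $\lambda>0$ and is independent of $B$. Set
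$$a=-\ln(1-\varepsilon),\qquad \gamma=\lambda+\rho,\qquad \nu=\mu-r-\frac{\sigma^2}{2},\qquad \delta=\frac{(\mu-r)^2}{2\sigma^2}.$$

A *strategy* is a right-continuous process $\theta$ of finite variation, adapted to the augmented filtration of $B$, with $\theta_{0-}=0$. It gives the number of shares held, and short positions are allowed. Write $\theta=\theta^\uparrow-\theta^\downarrow$ for its decomposition into purchases and sales. The position consists of the stock holding $Y=\theta S$ and the cash holding $X$, which satisfies
$$dX_t=(rX_t-c)\,dt-S_t\,d\theta^\uparrow_t+(1-\varepsilon)S_t\,d\theta^\downarrow_t,\qquad X_{0-}=w.$$

The values of the position at the ask and at the bid are $U^1=X+Y$ and $U^2=X+(1-\varepsilon)Y$. Trading changes them by $-\varepsilon S\,d\theta^\downarrow$ and $-\varepsilon S\,d\theta^\uparrow$, respectively, so it never increases either one. Define
$$W=\min(U^1,U^2),\qquad M=\max(U^1,U^2)=W+\varepsilon|Y|.$$
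As in [3], *wealth* means the liquidation value $W$. Integration by parts gives
$$dW_t=\big(rW_t-c+(\mu-r)\pi_t\big)dt+\sigma\pi_t\,dB_t-dK_t,\tag{2.1}$$
in which
$$\pi=(\theta-\varepsilon\theta^+)S,\qquad dK=\tfrac12\varepsilon S\big(|d\theta|+d|\theta|\big)\ge\varepsilon S\,(d|\theta|)^+.\tag{2.2}$$
In particular, $W$ has no upward jumps. The process $M$ also satisfies (2.1), with $\pi=(\theta+\varepsilon\theta^-)S$ and $dK=\frac12\varepsilon S(|d\theta|-d|\theta|)\ge0$. Thus, each of $W$ and $M$ lies below a *frictionless* wealth process, by which we mean a solution of (2.1) with $K=0$.

For $0<L\le\infty$, let $\tau_L=\inf\{t\ge0:W_t\le-L\}$, and let $A_t$ be the Lebesgue measure of $\{u\le t:W_u<0\text{ or }u\ge\tau_L\}$. Define
$$J(\theta)=1-\mathbb E\,e^{-\rho A_{\tau_d}},\qquad \psi_{\varepsilon,L}(w)=\inf_\theta J(\theta).$$
Exponential clocks have no memory, so for $L=\infty$, $J$ is the probability of lifetime exponential Parisian ruin; see [17]. For finite $L$, it assigns the payoff $\rho/\gamma$ at the cutoff, as in [7]. We write $\psi_{0,L}$ for the frictionless value function of [7].

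A pathwise comparison shows that $\psi_{\varepsilon,L}(w)$ is non-increasing in $w$ and $L$ and non-decreasing in $\varepsilon\ge0$. When we concatenate strategies, we net simultaneous trades, which can only raise wealth.

We record two elementary bounds. If $w<0$ and $\tau=\inf\{t\ge0:W_t\ge0\}$, then
$$J\ge\frac\rho\gamma\Big(1-\mathbb E\big[e^{-\gamma\tau};\,\tau<\tau_L\big]\Big).\tag{2.3}$$
Next, suppose that on an event $E$ the individual liquidates at a time $T<\tau_L$ with $W_T\ge c/r$, and never trades again. Interest then covers her consumption, so
$$J\le\frac\rho\gamma\Big(1-\mathbb E\big[e^{-\gamma T};\,E\big]\Big).\tag{2.4}$$
We call $c/r$ the *safe level*.

Let $\mathcal O$ be the set of positions with $-L<W<0$. On $\mathcal O$, put $s=M/|W|\ge-1$.

**Theorem 2.1.** *Suppose $\Phi:\mathcal O\to[0,1]$ is $C^1$ with locally Lipschitz derivatives and has the following properties.*

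1. *$\Phi$ is non-decreasing in each of the coordinates $U^1$ and $U^2$.*
2. *$(rX-c)\Phi_X+\mu Y\Phi_Y+\frac12\sigma^2Y^2\Phi_{YY}\le\gamma\Phi$ almost everywhere.*
3. *$\Phi\to1$ uniformly as $s\to\infty$.*

*Then, for every initial position in $\mathcal O$ and every strategy, $\mathbb E[e^{-\gamma\tau};\tau<\tau_L]$ is at most the initial value of $\Phi$. The same bound holds conditionally after any stopping time at which the position lies in $\mathcal O$.*

*Proof.* Let $\tau^n=\inf\{t:W_t<0,\ s_t\ge n\}$. Before $\tau\wedge\tau^n$, we have $|\pi|\le|Y|\le(1+n)|W|/\varepsilon$. Equation (2.1) then reads
$$d|W|=|W|\,dZ+c\,dt+dK$$
for an Itô process $Z$ with bounded coefficients. Hence $|W_t|\ge|W_0|\,\mathcal E(Z)_t$, in which $\mathcal E$ is the stochastic exponential. So $W$ stays away from zero on bounded time intervals up to and including $\tau\wedge\tau^n$. In particular, $\tau^n<\tau$ on $\{\tau<\infty\}$.

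Set $\Phi=0$ on $\{W\le-L\}$, and stop the process when it leaves a compact subset of $\mathcal O$. On that subset, mollifications of $\Phi$ satisfy condition 1 exactly and condition 2 up to an error that tends to zero uniformly. By condition 1, continuous trading cannot increase $\Phi$. Neither can a jump, because the segment joining two ordered points of $\mathcal O$ lies in $\mathcal O$. Itô's formula, followed by removal of the mollification, shows that the stopped process $e^{-\gamma t}\Phi(X_t,Y_t)$ is a supermartingale.

On $\{\tau<\tau_L\}$, the path up to $\tau^n$ lies in a compact subset of $\mathcal O$. By exhausting $\mathcal O$, we find that the initial value of $\Phi$ is at least
$$\Big(\inf_{s\ge n}\Phi\Big)\,\mathbb E\big[e^{-\gamma\tau};\tau<\tau_L\big].$$
Let $n\to\infty$. The conditional statement has the same proof. ∎

We also need to approximate frictionless strategies.

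**Lemma 2.1.** *Let $W^0$ be a frictionless wealth process with a continuous adapted $\pi$ and a consumption rate $c\ge0$. Let $\varepsilon_n\to0$ and $c_n\to c$. Then there are strategies, for the spread $\varepsilon_n$ and consumption rate $c_n$, whose wealth processes start from $W^0_0$ and converge to $W^0$ in probability, uniformly on bounded time intervals.*

*Proof.* Hold $\pi/S$ shares, sampled on a time grid. As the mesh tends to zero, the resulting frictionless wealth converges to $W^0$ in the stated sense, by convergence of Riemann sums to stochastic integrals. For a fixed grid, there are finitely many trades in bounded time, so the effects of $\varepsilon_n$ and $c_n-c$ vanish pathwise. Take a diagonal sequence. ∎

### 2.2 Solving for $\psi_{\varepsilon,\infty}$ via a Related Drawup Problem

Let $\beta_1>0>\beta_2$ be the roots of $\frac12\sigma^2\beta^2+|\nu|\beta=\gamma$, and define
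$$f(x)=\frac{\beta_1e^{\beta_2x}-\beta_2e^{\beta_1x}}{\beta_1-\beta_2},\qquad m=\frac{2\gamma}{\sigma^2},\qquad k(x)=\frac{mf(x)}{f'(x)}.\tag{2.5}$$
Then $\frac12\sigma^2f''+|\nu|f'=\gamma f$, with $f(0)=1$, $f'(0)=0$, $f''(0)=m$, and $f''>0$.

Our strategies enlarge a losing position whenever the price makes a new adverse record. Let $j=1$ if $\nu\ge0$ and $j=-1$ otherwise, and put
$$R_t=j(\nu t+\sigma B_t),\qquad I_t=-\min_{u\le t}R_u,\qquad \Delta_t=R_t+I_t.$$
The discounted ask price is $e^{jR_t}$, the process $R$ has drift $|\nu|$, and $\Delta$ is its drawup.

Choose a positive $C^1$ function $\omega$ with $0\le\omega'\le1$, and set $b=a+\omega$. For $w<c/r$, define the non-decreasing function $n$ by
$$\frac{n'}{n}=\frac{1-\omega'}{|1-e^{-j\omega}|},\qquad
n(0)=\Big(\frac cr-w\Big)\times\begin{cases}(e^{\omega(0)}-1)^{-1},&j=1,\\ e^a(1-e^{-\omega(0)})^{-1},&j=-1.\end{cases}\tag{2.6}$$
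The *$\omega$-strategy* holds $j\,n(I_t)$ shares until $T=\inf\{t:\Delta_t=b(I_t)\}$ and then liquidates. Let $T_y=\inf\{t:I_t=y\}$.

**Proposition 2.1.** *Under the $\omega$-strategy, $W_T=c/r$ on $\{T<\infty\}$, and*
$$-W_t\le e^{rt}\,n(y)\,b(y)\,e^{y+b(y)}\qquad\text{for }t\le T\wedge T_y.\tag{2.7}$$
*Moreover, with $g(y)=\exp\big(-\int_0^yk(b(z))\,dz\big)$,*
$$\mathbb E\big[e^{-\gamma T_y};T_y<T\big]=g(y),\qquad
\mathbb E\big[e^{-\gamma T};T<T_y\big]=\int_0^y g(z)\,\frac{k(b(z))}{f(b(z))}\,dz.\tag{2.8}$$

*Proof.* Before $T$, trades occur only when $R=-I$. If $j=1$, then (2.6) gives
$$e^{-rt}\Big(\frac cr-X_t\Big)=\frac cr-w+n(0)+\int_0^{I_t}e^{-z}\,dn(z)=n(I_t)\,e^{-I_t+\omega(I_t)}.$$
If $j=-1$, the same calculation gives $e^{-rt}(X_t-c/r)=n(I_t)e^{I_t-b(I_t)}$. Therefore,
$$e^{-rt}\Big(\frac cr-W_t\Big)=\begin{cases}n(I_t)\,e^{-I_t-a}\big(e^{b(I_t)}-e^{\Delta_t}\big),&j=1,\\ n(I_t)\,e^{I_t}\big(e^{-\Delta_t}-e^{-b(I_t)}\big),&j=-1.\end{cases}$$
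This proves $W_T=c/r$ and (2.7).

For $G\in C^2$, consider
$$e^{-\gamma t}\big(G(I_t)f(\Delta_t)-G'(I_t)f'(\Delta_t)/m\big).$$
Its $dt$ term vanishes because $f$ and $f'$ solve the same differential equation. Its $dI$ term vanishes because $I$ grows only when $\Delta=0$. It is thus a bounded martingale up to the finite time $T\wedge T_y$.

Let $G$ solve $G'=k(b)\big(G-C/f(b)\big)$ for a constant $C$. The martingale then equals $Ce^{-\gamma T}$ at $T$ and $G(y)e^{-\gamma T_y}$ at $T_y$. Its initial value is
$$G(0)=g(y)G(y)+C\int_0^y g\,\frac{k(b)}{f(b)}\,dz.$$
Because $C$ and $G(y)$ are arbitrary, (2.8) follows. ∎

For lower bounds, we measure how close a position in $\mathcal O$ is to solvency by
$$x=\begin{cases}\ln(Y/|X|),&Y>0,\\ \ln\big(X/((1-\varepsilon)|Y|)\big),&Y<0<X,\\ -\infty,&\text{otherwise.}\end{cases}$$
Thus, $a-x$ is the move in the log price that would restore solvency, and $x\le0$ exactly when $M\le0$. Where $x$ is finite, $x=h(s)$, in which $h(0)=0$, $h(\infty)=a$, and
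$$h'(s)=\frac{\varepsilon}{(1+s)(1+(1-\varepsilon)s)}\ \text{ if }Y>0,\qquad h'(s)=\frac{\varepsilon}{(1+s)(1-\varepsilon+s)}\ \text{ if }Y<0.\tag{2.9}$$
In the absence of trading, $x$ has volatility $\sigma$ and drift $\pm\nu-c/|X|\le|\nu|$. The function $F(x)=f(x^+)$ is non-decreasing, has a locally Lipschitz derivative, and satisfies
$$\tfrac12\sigma^2F''+|\nu|F'\le\gamma F\quad\text{for }x\ne0.\tag{2.10}$$

We use the following result of Young [2]. For $w_0<w<c/r$, the minimum probability that frictionless wealth falls to $w_0$ before death is
$$\Big(\frac{c-rw}{c-rw_0}\Big)^q,\qquad q=\frac{r+\lambda+\delta+\sqrt{(r+\lambda+\delta)^2-4r\lambda}}{2r}.\tag{2.11}$$
It is attained by $\pi=\frac{\mu-r}{\sigma^2}\,\frac{c/r-W}{q-1}$. Let $\phi_\varepsilon(w)$ denote the minimum probability that $W$ falls to zero or below before death under the spread $\varepsilon$. This is the quantity studied in [3].

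**Theorem 2.2.** *For every $\varepsilon\in(0,1)$ and every $w\le0$,*
$$\psi_{\varepsilon,\infty}(w)=u_\varepsilon:=\frac{\rho}{\lambda+\rho}\Big(1-\frac1{f(a)}\Big)>0.\tag{2.12}$$
*For $0<w<c/r$,*
$$u_\varepsilon\Big(1-\frac{rw}c\Big)^q\le\psi_{\varepsilon,\infty}(w)\le u_\varepsilon\,\phi_\varepsilon(w).\tag{2.13}$$
*For every $w<c/r$, as $\varepsilon\to0$,*
$$\psi_{\varepsilon,\infty}(w)\sim\frac{\rho\,\varepsilon^2}{\sigma^2}\Big(1-\frac{rw^+}{c}\Big)^q.\tag{2.14}$$

*Proof.* For constant $\omega$, letting $y\to\infty$ in (2.8) gives $\mathbb E\,e^{-\gamma T}=1/f(a+\omega)$. Apply (2.4) and let $\omega\downarrow0$ to obtain $\psi_{\varepsilon,\infty}\le u_\varepsilon$ at every initial wealth. If $w>0$, the individual can follow any strategy until $W\le0$, liquidate, and start an $\omega$-strategy. This gives the upper bound in (2.13).

For the lower bounds, take $\Phi=F(x)/f(a)$. It equals $1/f(a)$ when $M\le0$. When $M>0$, it increases with $s$, and hence with $W$ and $M$. Together with (2.10) and $h(\infty)=a$, this verifies the conditions of Theorem 2.1. By (2.3), we obtain (2.12) for $w<0$.

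For $w\ge0$ and $\xi>0$, let $\vartheta=\inf\{t:M_t\le-\xi\}$. Count only the time in debt from $\vartheta$ until the next return to solvency. The conditional form of Theorem 2.1 gives $J\ge u_\varepsilon\,\mathbb E\,e^{-\lambda\vartheta}$. Because $M$ lies below a frictionless wealth process, (2.11) gives
$$\mathbb E\,e^{-\lambda\vartheta}\ge\Big(\frac{c-rw}{c+r\xi}\Big)^q.$$
Letting $\xi\downarrow0$ completes the proof of (2.12) and (2.13).

Finally, $f(a)-1\sim\gamma a^2/\sigma^2$, so $u_\varepsilon\sim\rho\varepsilon^2/\sigma^2$. For $w>0$, apply Lemma 2.1 to Young's strategy. The first entrance time into $(-\infty,0]$ is lower semicontinuous under locally uniform convergence to a continuous path. Hence $\limsup_{\varepsilon\to0}\phi_\varepsilon(w)\le(1-rw/c)^q$, which proves (2.14). ∎

The spread does not rule out doubling. Under an $\omega$-strategy with constant $\omega$, the individual still reaches the safe level with probability one. What the spread limits is the speed of recovery: however large her position, she must wait for the price to move by $a$.

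**Remark 2.1.** If $\mu-r<\sigma^2/2$, the nearly optimal strategies above sell short, although the risk premium is positive. This is necessary. If short sales are forbidden, the same proof gives (2.12) with $\nu$ in place of $|\nu|$ in the definition of $f$. For $\nu<0$, that value is strictly larger, because a smaller drift delays the drawup.

## 3 Properties of the Minimum Probability for a Remote Cutoff

The cutoff in [6, 7] is meant to approximate the problem with $L=\infty$. That problem now has a nontrivial value, which raises two questions.

1. How quickly does $\psi_{\varepsilon,L}$ converge as $L\to\infty$?
2. How should the individual use a large but finite line of credit?

The next theorem answers the first question. Its proof answers the second: the margin $\omega$ should start at order $1/\ln L$ and grow exponentially with the depth $I$ of the adverse move.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ and $w<0$,*
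$$\lim_{L\to\infty}\big(\psi_{\varepsilon,L}(w)-u_\varepsilon\big)\ln L=\Theta_\varepsilon:=\frac{2\rho\sigma^2}{(\lambda+\rho)^2}\,\frac{f'(a)^2}{f(a)^3}.$$

*Proof.* Write $k_a=k(a)$ and $f_1=f'(a)/f(a)^2$. Then $\Theta_\varepsilon=4\rho f_1/(\gamma k_a)$ and $f_1=m/(k_af(a))$.

*Upper bound.* Fix $\xi\in(0,1)$. Use the $\omega$-strategy until $T\wedge T_{y_1}$, with
$$\omega(y)=\omega_0e^{k_ay/2},\qquad \omega_0=\frac{2}{(1-\xi)k_a\ln L},\qquad \omega(y_1)=\omega_0^{1/3}.$$
For large $L$, we have $\omega'\le1$ on $[0,y_1]$, and $y_1=O(\ln\ln L)$. Because $|1-e^{-j\omega}|^{-1}\le1+1/\omega$, equation (2.6) gives
$$\ln n(y_1)\le\ln n(0)+y_1+\frac{2}{k_a\omega_0}=(1-\xi)\ln L+O(\ln\ln L).$$
By (2.7), for large $L$ the cutoff is not reached up to time $T\wedge T_{y_1}\wedge t_1$, in which $t_1=\xi\ln L/(3r)$.

Since $\int_0^{y_1}\omega\to0$, we have $g(y)=(1+o(1))e^{-k_ay}$ uniformly on $[0,y_1]$. In particular, $g(y_1)\sim\omega_0^{4/3}$. Expanding $1/f(a+\omega)$ in (2.8) gives
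$$\mathbb E\big[e^{-\gamma T};T<T_{y_1}\big]=\frac{1-g(y_1)}{f(a)}-(f_1+o(1))\int_0^{y_1}k_ae^{-k_ay}\omega(y)\,dy=\frac1{f(a)}-(2f_1+o(1))\,\omega_0.$$
Removing the event $\{T>t_1\}$ costs at most $e^{-\gamma t_1}=o(\omega_0)$. By (2.4), the limit superior in the theorem is at most $\Theta_\varepsilon/(1-\xi)$. Let $\xi\downarrow0$.

*Lower bound.* The idea is that the cutoff acts as a small widening of the spread, by an amount $\eta$ that depends on the remaining credit. Fix $0<\chi<4/k_a$. Choose $\xi\in(0,1)$ so small that
$$\frac{m}{4f(a)}<\frac{f_1-\xi}{\chi(1+2\xi)}.\tag{3.1}$$
On $\mathcal O$, define
$$N=\sqrt{(U^1)^2+(U^2)^2},\qquad \eta=\frac{\chi}{\ell_0+\ln\big(1+L/(\xi N)\big)},$$
and
$$\Phi=H(x,\eta):=1-(1-\xi\eta)\Big(1-\frac{F(x+\eta)}{f(a+\eta)}\Big).$$
We take $\ell_0$ large and independent of $L$, which makes $\eta\le\chi/\ell_0$ uniformly small. Below, the constants $C$ and the $O$-terms depend on neither $L$ nor $\ell_0$.

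Where $x<-\eta$, $\Phi$ is a smooth function of $N$ alone. It follows that $\Phi$ has the regularity required in Theorem 2.1. It also takes values in $[0,1]$ and satisfies condition 3.

Let a dot denote differentiation with respect to $\ln N$. Then
$$\dot\eta=\frac{\eta^2}{\chi}\,\frac{L}{L+\xi N},\qquad |\ddot\eta|\le C\eta^2.$$
If $M\le0$, then $N<2L$, so $\dot\eta\ge\eta^2/(\chi(1+2\xi))$.

The first and second derivatives of $H$ are bounded, and $H_x\ge0$. Direct differentiation and the identity $H(a,\eta)=1$ give
$$H_\eta\le\xi-f_1+C(x^++\eta),\qquad |H_\eta|\le C(a-x).\tag{3.2}$$
Thus, there is $x_1\in(0,a)$ such that $H_\eta<0$ whenever $x\le x_1$ and $\eta$ is small.

We now check condition 1. Off the line $Y=0$, the pair $(W,M)$ is a permutation of $(U^1,U^2)$. Since $s=-M/W$ and $N^2=W^2(1+s^2)$, monotonicity in $W$ and in $M$ amounts to, respectively,
$$(1+s^2)\,s\,h'(s)\,H_x\ge\dot\eta H_\eta,\tag{3.3}$$
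$$(1+s^2)\,h'(s)\,H_x\ge-s\,\dot\eta H_\eta.\tag{3.4}$$
The left sides are read as zero when $x\le-\eta$.

Suppose $s\ge0$. By (2.9), $(1+s^2)h'(s)\ge\varepsilon/2$ and $s(a-x)\le C$. Also, $H_x\ge(x+\eta)/C$. The left side of (3.4) is therefore at least $\eta/C$, whereas its right side is at most $C\eta^2$ by (3.2). If $x\le x_1$, then (3.3) holds because its right side is negative. If $x>x_1$, its left side is at least $1/C$ and its right side is at most $C\eta^2$.

Suppose $s<0$. Then $H_\eta<0$, so (3.4) holds, and so does (3.3) when $x\le-\eta$. In the remaining range $-\eta<x<0$, the left side of (3.3) equals
$$\frac{m}{f(a)}\,x(x+\eta)\big(1+O(\eta)\big)\ \ge\ -\frac{m\eta^2}{4f(a)}\big(1+O(\eta)\big).$$
Its right side is at most $-\eta^2(f_1-\xi-C\eta)/(\chi(1+2\xi))$. Thus, (3.3) follows from (3.1) for large $\ell_0$. This proves condition 1.

Condition 1 implies $\Phi_X\ge0$, so it suffices to check condition 2 with $c=0$. In that case, and without trading, $\ln N$ has bounded drift and volatility, because $|X|+|Y|\le CN$. Hence $\eta$ has drift and volatility $O(\eta^2)$. By (2.10), the left side of condition 2 is at most
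$$\gamma(1-\xi\eta)\frac{F(x+\eta)}{f(a+\eta)}+C\eta^2=\gamma\Phi-\gamma\xi\eta+C\eta^2\le\gamma\Phi$$
for large $\ell_0$.

At the initial position, $x=-\infty$ and $N=\sqrt2\,|w|$, so $\eta\sim\chi/\ln L$. Theorem 2.1 and (2.3) yield
$$\psi_{\varepsilon,L}(w)\ge\frac\rho\gamma(1-\xi\eta)\Big(1-\frac1{f(a+\eta)}\Big)\ge u_\varepsilon+\frac\rho\gamma\,\big(f_1-\xi-o(1)\big)\frac{\chi}{\ln L}.$$
Let $\xi\downarrow0$ and then $\chi\uparrow4/k_a$. ∎

As $\varepsilon\to0$, we have $\Theta_\varepsilon/u_\varepsilon\to8$. So for a small fixed spread, the relative error of the cutoff is eventually close to $8/\ln L$, whatever the other parameters are.

## 4 Asymptotic Formula for Small $\varepsilon$ and Large $L$

We now connect Theorem 2.2 with the frictionless solution. Section 4.1 states the result, and Sections 4.2 and 4.3 prove the lower and upper bounds.

### 4.1 The Transition Function

We need the solution in [7, Section 2.2] in the limiting case $c=0$, $L=1$; compare [6, Proposition 3.4]. In the notation of [7], let $B_3>1$ and $B_4<0$ be the roots of $\delta B^2-(r-\gamma+\delta)B-\gamma=0$. Set
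$$z_*=\Big(\frac{-B_4(B_3-1)}{B_3(1-B_4)}\Big)^{1/(B_3-B_4)}\in(0,1),\qquad \kappa=\frac\rho\gamma\,\frac{B_3}{B_3-1}\,z_*^{1-B_4}.$$
The strictly concave function
$$\hat\psi(y)=\frac\rho\gamma\Big(1-\frac{B_3(y/\kappa)^{B_4}-B_4(y/\kappa)^{B_3}}{B_3-B_4}\Big)$$
solves $\gamma\hat\psi=\rho+(\gamma-r)y\hat\psi'+\delta y^2\hat\psi''$. At $y=\kappa$, we have $\hat\psi=\hat\psi'=0$. At $y=\kappa/z_*$, we have $\hat\psi'=-1$ and $\hat\psi-y\hat\psi'=\rho/\gamma$.

Its Legendre transform $\bar\psi(w)=\max_{y>0}(\hat\psi(y)-wy)$ is therefore smooth, decreasing, and convex on $[-1,0]$. It satisfies
$$\gamma\bar\psi=\rho+rw\bar\psi'+\min_\pi\Big[(\mu-r)\pi\bar\psi'+\tfrac12\sigma^2\pi^2\bar\psi''\Big],\tag{4.1}$$
with $\bar\psi(-1)=\rho/\gamma$, $\bar\psi(0)=0$, and $\bar\psi'(0)=-\kappa$. The minimizer $\bar\pi$ is smooth and positive on $[-1,0]$.

Define $\Gamma:(0,\infty)\to(1,\infty)$ parametrically by
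$$\Gamma\big(2\eta^3e^{-2/\eta}\big)=(1+\eta)^2(1+2\eta),\qquad\eta>0.\tag{4.2}$$
Put $P(\eta)=2\eta^2e^{-2/\eta}$. Differentiating (4.2) gives, at the point $\eta P(\eta)$,
$$\Gamma'=\frac{2\eta(1+\eta)}{P(\eta)}>1,\qquad\Gamma''=-\frac{2}{P(\eta)^2}.\tag{4.3}$$
Hence $\Gamma$ is concave, $\Gamma(0+)=1$, $\Gamma(\alpha)>1+\alpha$, and $\Gamma(\alpha)/\alpha\to1$ as $\alpha\to\infty$.

Throughout this section, we write
$$v=\frac{\rho\varepsilon^2}{\sigma^2},\qquad \alpha=\frac{\kappa|w|}{Lv}.$$

**Theorem 4.1.** *Let $\varepsilon\to0$, $w\to-\infty$, and $|w|/L\to0$, at arbitrary relative rates, with the other parameters fixed. Then*
$$\psi_{\varepsilon,L}(w)\sim\frac{\rho\varepsilon^2}{\sigma^2}\ \Gamma\Big(\frac{\kappa\sigma^2}{\rho}\,\frac{|w|}{\varepsilon^2L}\Big).$$

### 4.2 Lower Bound

The proof uses an explicit function $V(D,p)$, in which $D>0$ stands for the rescaled debt and $p\ge0$ for the rescaled size of the position. For $p>0$, define $\eta$ by $p=P(\eta)$, and set
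$$V(D,p)=\begin{cases}2(1+\eta)^2\dfrac Dp-\dfrac{D^2}{p^2},&D\le(1+\eta)p,\\[1.5ex] \Gamma(D-p),&D>(1+\eta)p.\end{cases}$$
Set $V(D,0)=\Gamma(D)$.

**Lemma 4.1.** *The function $V$ is non-negative and $C^2$, and*
$$V_p\le0\le V_D,\qquad V_D+V_p\ge0,\qquad p^2V_{DD}\ge-2.\tag{4.4}$$
*For every $\xi>0$, there is a constant $C_\xi>0$ such that*
$$V(D,p)\le(1+\xi)D+C_\xi\min(1,D/p).\tag{4.5}$$

*Proof.* In the first region, write $z=D/p\le1+\eta$. Since $p\,d\eta/dp=\eta^2/(2(1+\eta))$, we obtain
$$pV_D=2\big((1+\eta)^2-z\big),\qquad pV_p=2z(z-1-2\eta),\qquad p(V_D+V_p)=2(1+\eta-z)^2,$$
and $p^2V_{DD}=-2$.

In the second region, $D-p=\tilde\eta P(\tilde\eta)$ for some $\tilde\eta$ with $P(\tilde\eta)>p$. There, (4.4) follows from (4.3).

By (4.2) and (4.3), the values of $V$, $V_D$, $V_p$, and $V_{DD}$ agree along the curve $D=(1+\eta)p$. Differentiating along this curve shows that the other second derivatives agree as well.

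Finally, $V\le\Gamma(D)$ because $V_p\le0$, and $V\le2(1+\eta)^2D/p$ by concavity in $D$. The ratios $\Gamma(D)/D$ and $2(1+\eta)^2/p$ tend to one as $D\to\infty$ and $p\to\infty$, respectively, and their numerators are bounded on bounded sets. This gives (4.5). ∎

**Proposition 4.1.** *As $\varepsilon\to0$, $\psi_{\varepsilon,L}(w)\ge(1-o(1))\,v\,\Gamma(\alpha)$, uniformly over all finite $L$ and all $w\in(-L,0)$.*

*Proof.* Fix a strategy, and extend $\bar\psi$ by $\rho/\gamma$ below $-1$. By (2.1), (4.1), and the monotonicity of $\bar\psi$, the process
$$\int_0^t\rho e^{-\gamma u}\,du+e^{-\gamma t}\,\bar\psi(W_t/L),$$
stopped at $\tau\wedge\tau_L$, is a bounded submartingale. Its terminal expectation is the right side of (2.3). By convexity, $\bar\psi(w)\ge\kappa|w|$ on $[-1,0]$. Thus, for every bounded stopping time $\tau'\le\tau\wedge\tau_L$,
$$J\ge\mathbb E\Big[e^{-\gamma\tau'}\Big(\rho\tau'+\frac\kappa L\big(|W_{\tau'}|\wedge L\big)\Big)\Big].\tag{4.6}$$

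We estimate the right side over the short time interval $[0,\varepsilon]$. Fix $\xi\in(0,1)$. Let $\mathbb Q$ be the equivalent measure under which $\tilde B_t=B_t+(\mu-r)t/\sigma$ is a Brownian motion on that interval. Let $\vartheta$ be the first time that $|\tilde B|$ reaches $\varepsilon^{1/4}$; then $\mathbb Q(\vartheta\le\varepsilon)\to0$. For small $\varepsilon$ and $t\le\vartheta\wedge\varepsilon$, both $e^{-rt}S_t$ and the density process of $\mathbb P$ with respect to $\mathbb Q$ lie between $1/(1+\xi)$ and $1+\xi$.

Put $\Lambda=\kappa/(Lv)$ and
$$D_t=-\Lambda e^{-rt}W_t,\qquad p_t=\frac{\Lambda\varepsilon|\theta_t|}{1+\xi}.$$
Initially, $(D,p)=(\alpha,0)$. Let
$$\tau''=\inf\{t:C_\xi D_t\le\xi p_t\},\qquad\tau'=\varepsilon\wedge\vartheta\wedge\tau_L\wedge\tau''.$$
Before $\tau'$, the ratio $|\pi|/|W|$ is bounded. As in the proof of Theorem 2.1, $D$ stays away from zero through time $\tau'$, so $\tau'<\tau$.

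By (2.1) and (2.2), up to $\tau'$,
$$dD_t=\Sigma_t\,d\tilde B_t+d\tilde K_t,\qquad|\Sigma_t|\le(1+\xi)^2\frac{\sigma p_t}{\varepsilon},\qquad d\tilde K\ge(dp)^+.$$
Itô's formula and (4.4) show that
$$V(D_t,p_t)+(1+\xi)^4\frac{\sigma^2t}{\varepsilon^2}$$
is the sum of a continuous local $\mathbb Q$-martingale and a non-decreasing process.

Before $\tau_L$, we have $V\le\Gamma(\Lambda L)$. Replacing the final value of $V$ by $V^*=V(D_{\tau'},p_{\tau'})\wedge\Gamma(\Lambda L)$ therefore keeps the last jump non-negative and makes the process bounded. Hence
$$\Gamma(\alpha)\le\mathbb E^{\mathbb Q}\Big[V^*+(1+\xi)^4\frac{\sigma^2\tau'}{\varepsilon^2}\Big].$$

If $\tau'=\tau_L$, then $V^*\le(1+\xi)\Lambda L$ for small $\varepsilon$, because $\Lambda L=\kappa/v\to\infty$. Otherwise, we apply (4.5) and bound its last term as follows, again for small $\varepsilon$.

- If $\tau'=\tau''$, the term is at most $\xi$.
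- If $\tau'=\varepsilon$, it is at most $C_\xi\le\xi\sigma^2\tau'/\varepsilon^2$.
- The case $\tau'=\vartheta$ contributes at most $C_\xi\,\mathbb Q(\vartheta\le\varepsilon)\le\xi$ to the expectation.

Changing back to $\mathbb P$ and using (4.6), we obtain
$$\Gamma(\alpha)\le(1+O(\xi))\,\mathbb E^{\mathbb Q}\Big[\frac{\sigma^2\tau'}{\varepsilon^2}+\Lambda\big(|W_{\tau'}|\wedge L\big)\Big]+2\xi\le(1+O(\xi))\frac Jv+2\xi.$$
None of the smallness requirements on $\varepsilon$ depends on $w$, $L$, or the strategy. Since $\Gamma\ge1$ and $\xi$ is arbitrary, the proposition follows. ∎

### 4.3 Upper Bound

**Proposition 4.2.** *If $\varepsilon\to0$, $w\to-\infty$, and $\alpha\to\alpha_0\in(0,\infty)$, then $\limsup\psi_{\varepsilon,L}(w)/v\le\Gamma(\alpha_0)$.*

*Proof.* We use an $\omega$-strategy until the debt is a small fraction of $L$, and then imitate the frictionless solution.

Define $\eta_0$ by $\eta_0P(\eta_0)=\alpha_0$. Let $\eta=\eta(y)$ solve
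$$a\,\frac{d\eta}{dy}=\frac{\eta}{3\eta+2},\qquad\eta(0)=\eta_0,$$
and take $\omega=a\eta$, so that $0<\omega'<1/3$. Fix $\xi>0$ so small that $\xi'=\xi e^{2r\xi}<1$. Define $\eta_1$ and $y_1$ by
$$(1+\eta_1)P(\eta_1)=\frac{\xi\kappa}{v},\qquad\eta(y_1)=\eta_1.$$
Then $2\eta_1^3\sim\xi\kappa/v$. Both $y_1=a\big(3(\eta_1-\eta_0)+2\ln(\eta_1/\eta_0)\big)$ and $b(y_1)=a(1+\eta_1)$ are therefore $O(\varepsilon^{1/3})$.

For small arguments,
$$k(b)=\frac1b+O(1),\qquad\frac1{|1-e^{-j\omega}|}=\frac1\omega+O(1),\qquad k(b)\Big(1-\frac1{f(b)}\Big)=\frac{\gamma b}{\sigma^2}\big(1+O(b)\big).$$
Integrating with $\eta$ as the variable gives, uniformly on $[0,y_1]$,
$$g(y)\sim\frac{\eta_0^2(1+\eta_0)}{\eta^2(1+\eta)},\qquad n(y)\sim\frac{|w|\,P(\eta)}{a\,\alpha_0}.\tag{4.7}$$
Here we used $c/r-w\sim|w|$.

Write $T'=T\wedge T_{y_1}$. By (2.8),
$$\frac\rho\gamma\big(1-\mathbb E\,e^{-\gamma T'}\big)=\frac\rho\gamma\int_0^{y_1}g\,k(b)\Big(1-\frac1{f(b)}\Big)dy\sim v\,\eta_0^2(1+\eta_0)\int_{\eta_0}^\infty\frac{3\eta+2}{\eta^3}\,d\eta=v(1+\eta_0)(1+3\eta_0).\tag{4.8}$$

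By (4.7), $n(y_1)b(y_1)\sim\xi L$. So (2.7) shows that, eventually, $W\ge-\xi'L$ up to time $T'\wedge\xi$.

Before $T'$, the process $R$ is confined to an interval of length $O(\varepsilon^{1/3})$. In each period of length $\varepsilon^{2/3}$, it leaves that interval with probability bounded away from zero. Hence $\mathbb P(T'>\xi)=o(v)$.

If $T_{y_1}<T$ and $T_{y_1}\le\xi$, the individual liquidates at $T_{y_1}$ and starts a nearly optimal strategy for the initial wealth $-\xi'L$. Count all the time before $T'$ as time in debt. The strong Markov property then gives
$$\psi_{\varepsilon,L}(w)\le\frac\rho\gamma\big(1-\mathbb E\,e^{-\gamma T'}\big)+g(y_1)\,\psi_{\varepsilon,L}(-\xi'L)+o(v),\tag{4.9}$$
in which $g(y_1)\sim2\eta_0^2(1+\eta_0)\,v/(\xi\kappa)$.

We claim that $\limsup\psi_{\varepsilon,L}(-\xi'L)\le\bar\psi(-\xi')$. Measure wealth in units of $L$, so that the cutoff is $-1$ and the consumption rate $c/L$ tends to zero. Extend $\bar\pi$ to the real line by constants. Let $W^0$ be the frictionless wealth process with this feedback, zero consumption, and $W^0_0=-\xi'$. Write $T^\ell$ for its hitting time of $\ell$.

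For $\ell>0$, follow the strategies of Lemma 2.1, and liquidate when wealth reaches $\ell/2$, which eventually exceeds the safe level. By (2.4), the limit superior is at most
$$\frac\rho\gamma\Big(1-\mathbb E\big[e^{-\gamma T^\ell};T^\ell<T^{-1}\big]\Big).$$
The diffusion $W^0$ is nondegenerate, so $T^\ell\downarrow T^0$ as $\ell\downarrow0$. By (4.1) and Itô's formula, the displayed expression equals $\bar\psi(-\xi')$ at $\ell=0$. This proves the claim.

Combining the claim with (4.8) and (4.9), we obtain
$$\limsup\frac{\psi_{\varepsilon,L}(w)}{v}\le(1+\eta_0)(1+3\eta_0)+2\eta_0^2(1+\eta_0)\,\frac{\bar\psi(-\xi')}{\xi\kappa}.$$
As $\xi\downarrow0$, the last fraction tends to one. The right side then tends to $(1+\eta_0)^2(1+2\eta_0)=\Gamma(\alpha_0)$. ∎

*Proof of Theorem 4.1.* Proposition 4.1 gives the lower bound. For the upper bound, pass to a subsequence along which $\alpha$ converges in $[0,\infty]$. Proposition 4.2 covers a finite positive limit.

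If $\alpha\to0$, decrease $L$ until $\alpha$ equals a fixed $\alpha_0$. This cannot decrease $\psi$, so $\limsup\psi_{\varepsilon,L}(w)/v\le\Gamma(\alpha_0)$. Let $\alpha_0\downarrow0$.

If $\alpha\to\infty$, increase $\varepsilon$ until $\alpha=\alpha_0$. The new spread still tends to zero because $|w|/L\to0$. Therefore,
$$\limsup\frac{L\,\psi_{\varepsilon,L}(w)}{\kappa|w|}\le\frac{\Gamma(\alpha_0)}{\alpha_0}.$$
Let $\alpha_0\to\infty$, and note that $v\,\Gamma(\alpha)\sim\kappa|w|/L$ in this case. ∎

**Corollary 4.1.**

1. *In the limit of Theorem 4.1, $\psi_{0,L}(w)\sim\kappa|w|/L$ and*
$$\psi_{\varepsilon,L}(w)\sim\psi_{\varepsilon,\infty}(w)\ \Gamma\Big(\frac{\psi_{0,L}(w)}{\psi_{\varepsilon,\infty}(w)}\Big).$$
*In particular, $\psi_{\varepsilon,L}(w)\sim\psi_{0,L}(w)$ if and only if $\varepsilon^2L/|w|\to0$.*

2. *For fixed $w<0$, as $\varepsilon\to0$ and $L\to\infty$, we have $\psi_{\varepsilon,L}(w)\sim\psi_{\varepsilon,\infty}(w)$ if and only if $\varepsilon^2L\to\infty$.*

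*Proof.* Inequality (4.6) also holds for frictionless wealth, and with $\tau'=0$ it gives $\psi_{0,L}(w)\ge\kappa|w|/L$. For the reverse bound, use $\psi_{0,L}\le\psi_{\varepsilon',L}$ and Theorem 4.1, with $\varepsilon'^2L/|w|\to0$. The rest of part 1 follows from $u_\varepsilon\sim v$ and the properties of $\Gamma$ listed after (4.3).

In part 2, necessity follows from Proposition 4.1 and $\Gamma(\alpha)>1+\alpha$. For sufficiency, choose $w'\to-\infty$ with $|w'|/(\varepsilon^2L)\to0$. Then, eventually, $u_\varepsilon\le\psi_{\varepsilon,L}(w)\le\psi_{\varepsilon,L}(w')$, and the right side is asymptotic to $v$. ∎

**Remark 4.1.** From (4.2),
$$\Gamma(\alpha)-1\sim\frac8{\ln(1/\alpha)}\quad(\alpha\to0),\qquad\Gamma(\alpha)-\alpha\sim9\Big(\frac\alpha2\Big)^{2/3}\quad(\alpha\to\infty).$$
The first relation reproduces the constant $8$ that we found in Section 3 by a different argument. In the second, the relative correction is proportional to $\alpha^{-1/3}$, and hence to $\varepsilon^{2/3}$. That exponent is familiar from utility maximization with small transaction costs; see Janeček and Shreve [18].

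For an illustration, take parameters from the example in [7]: $r=0.04$, $\mu=0.08$, $\sigma=0.20$, $\lambda=0.01$, and $\rho=0.03$. Then $f(x)=(2e^x+e^{-2x})/3$ and $\kappa\approx0.595$. A spread of one percent gives $u_\varepsilon\approx7.55\times10^{-5}$, $\Theta_\varepsilon\approx6.0\times10^{-4}$, and $\alpha\approx7900\,|w|/L$.

The table lists values of the limiting function $\Gamma$. They are not numerical solutions at a fixed spread.

| $\alpha$ | 0.0046 | 0.27 | 1 | 5.9 | 168 | 1637 |
|---|---|---|---|---|---|---|
| $\Gamma(\alpha)$ | 4.5 | 12 | 19.5 | 45 | 396 | 2541 |

In the last column, the frictionless ruin probability is more than $1600$ times the one caused by the spread alone. Even so, adding the spread raises the limiting value by about $55\%$.

## 5 Conclusions

A bid–ask spread of any size makes the minimum probability of lifetime exponential Parisian ruin positive without a cutoff on wealth. We found that minimum exactly for non-positive wealth, and to leading order in the spread for positive wealth. For a debtor, it depends on the time the price needs to cross the spread, and not on the debt or the consumption rate.

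We also measured the effect of the cutoff used in [6, 7]. For a fixed spread, its error decays only like $1/\ln L$. For a small spread and a large debt, the function $\Gamma$ describes the whole transition from the frictionless solution to the solution without a cutoff.

Two questions remain open. For positive wealth and a fixed spread, we have only the bounds (2.13). Also, Theorem 4.1 requires the debt to be large compared with $c/r$. At a fixed wealth, the individual can regain solvency without being near the safe level, and we expect the transition function then to depend on $q$.

## References

1. Milevsky, M.A., Robinson, C.: Self-annuitization and ruin in retirement. N. Am. Actuar. J. 4(4) (2000)
2. Young, V.R.: Optimal investment strategy to minimize the probability of lifetime ruin. N. Am. Actuar. J. 8(4) (2004)
3. Bayraktar, E., Zhang, Y.: Stochastic Perron's method for the probability of lifetime ruin problem under transaction costs. SIAM J. Control Optim. 53 (2015). arXiv:1404.7406
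4. Davis, M.H.A., Norman, A.R.: Portfolio selection with transaction costs. Math. Oper. Res. 15 (1990)
5. Weerasinghe, A.P.N.: Singular optimal strategies for investment with transaction costs. Ann. Appl. Probab. 8 (1998)
6. Bayraktar, E., Young, V.R.: Optimal investment strategy to minimize occupation time. Ann. Oper. Res. 176 (2010). arXiv:0805.3981
7. Liang, X., Young, V.R.: Minimizing the probability of lifetime exponential Parisian ruin. J. Optim. Theory Appl. 184 (2020). arXiv:2104.12638
8. Harrison, J.M., Kreps, D.M.: Martingales and arbitrage in multiperiod securities markets. J. Econ. Theory 20 (1979)
9. Liang, X., Young, V.R.: Minimizing the discounted probability of exponential Parisian ruin via reinsurance. SIAM J. Control Optim. 58 (2020). arXiv:2001.08344
10. Czarna, I., Kaszubowski, A.: Optimality of impulse control problem in refracted Lévy model with Parisian ruin and transaction costs. arXiv:1907.04162
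11. Renaud, J.-F.: A note on the optimal dividends problem with transaction costs in a spectrally negative Lévy model with Parisian ruin. arXiv:2309.17152
12. Taylor, H.M.: A stopped Brownian motion formula. Ann. Probab. 3 (1975)
13. Lehoczky, J.P.: Formulas for stopped diffusion processes with stopping times based on the maximum. Ann. Probab. 5 (1977)
14. Azéma, J., Yor, M.: Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII (1979)
15. Guasoni, P.: No arbitrage under transaction costs, with fractional Brownian motion and beyond. Math. Finance 16 (2006)
16. Łochowski, R.: Truncated variation, upward truncated variation and downward truncated variation of Brownian motion with drift: their characteristics and applications. Stoch. Process. Appl. 121 (2011)
17. Landriault, D., Renaud, J.-F., Zhou, X.: Occupation times of spectrally negative Lévy processes with applications. Stoch. Process. Appl. 121 (2011)
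18. Janeček, K., Shreve, S.E.: Asymptotic analysis for optimal investment and consumption with transaction costs. Finance Stoch. 8 (2004)
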